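# Uniform Global Iteration Bounds for Newton's Method without Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez and Santos showed that the local convergence of Newton's method for a penalty subproblem is independent of the penalty parameter when auxiliary variables are introduced and never restored. They proposed to study this device for other nonlinear systems. In this paper it is proved that, for eigenvalue problems and scalar equations, the device yields uniform bounds that are global. The iteration is undamped and is performed in exact complex arithmetic, from an arbitrary initial estimate and normalized Gaussian auxiliary variables. For every $n\times n$ matrix, defective or not, the expected number of iterations until an eigenvalue is first approximated with relative backward error $\varepsilon$ is $O(\min\{n\log(1/\varepsilon),\ \varepsilon^{-2}\log^2(1/\varepsilon)\})$, with an absolute constant. So, this number is bounded independently of the matrix and of its dimension. A bound independent of root separation follows for polynomials. For a normalized analytic function $f$ on the unit disk, $O(\log^4(1/\varepsilon))$ expected iterations suffice to reach $|f|\le\varepsilon$ or to leave a fixed smaller disk. These statements become false if the auxiliary variables are restored.

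**Key Words.** Newton's method, augmented nonlinear systems, restoration, global behavior, eigenvalues, mesh independence.

## 1 Introduction

A nonlinear system of the form $G(x,\varphi(x))=0$ is equivalent to the augmented system

$$G(x,y)=0,\qquad y=\varphi(x).\tag{1}$$

Newton's method for the original system amounts to Newton's method for (1) with the *restoration* $y^k=\varphi(x^k)$ before each step (Ref. [1]). Martínez and Santos (Ref. [2]) interpreted the inner iteration of recursive quadratic programming as the result of omitting this restoration. They proved that its convergence radius and local speed are independent of the penalty parameter. They also pointed out the analogy with single and multiple shooting, and proposed the study of more general decompositions.

The question addressed here is whether omitting the restoration can produce uniform behavior far from the solution. Consider first a monic polynomial $p(z)=z^d+\sum_{j<d}a_jz^j$. Taking the intermediate quantities of Horner's rule as unknowns, $p(x)=0$ becomes

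$$y_{d-1}=1,\qquad y_{j-1}=xy_j+a_j\quad(1\le j<d),\qquad xy_0+a_0=0.\tag{2}$$

With $y(z)=\sum_j y_jz^j$, this is the identity $(z-x)y(z)=p(z)$. Newton's method for (2) is

$$x^{k+1}=x^k-\frac{p(x^k)}{y^k(x^k)},\qquad y^{k+1}(z)=\frac{p(z)+(x^{k+1}-x^k)\,y^k(z)}{z-x^k}.\tag{3}$$

Restoration would give $y^k(x^k)=p'(x^k)$, that is, the classical method. Both versions cost $O(d)$ operations per iteration.

The system (2) is a particular case of

$$(A-xI)v=0,\qquad c^Tv=1,\tag{4}$$

where $A\in\mathbb C^{n\times n}$ and $0\ne c\in\mathbb C^n$. If $A$ is an unreduced Hessenberg matrix and $c$ is the last coordinate vector, $v$ can be eliminated by back substitution, which leaves the characteristic equation. For a discretized Sturm–Liouville problem, this elimination is single shooting, while (4) is multiple shooting.

The following results are proved for the undamped iteration in exact complex arithmetic. The estimate $x^0$ is arbitrary, the initial auxiliary variables are normalized complex Gaussians, and $0<\varepsilon\le1/2$.

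(a) For every $A$, the expected index of the first $x^k$ that is an eigenvalue of a matrix within distance $\varepsilon\|A\|$ of $A$ is at most an absolute constant times
$$\min\{n\log(1/\varepsilon),\ \varepsilon^{-2}\log^2(1/\varepsilon)\}.$$
No assumption on diagonalizability, gaps or conditioning is made (Theorem 2.5).

(b) For every monic $p$ of degree $d\ge2$, the iteration (3) first attains relative backward error $\varepsilon$ after $O(d\log(d\|p\|/\varepsilon))$ expected iterations (Theorem 2.6).

(c) Replace $p$ in (3) by a function $f\not\equiv0$ whose Taylor coefficients have $\ell^2$-norm at most one, and let $|x^0|<r<1$. Then $|f(x^k)|\le\varepsilon$ or $|x^k|\ge r$ occurs within $O(\log^4(1/\varepsilon))$ expected iterations, with a constant that depends only on $r$. If the zeros of $f$ are simple, almost every sequence that stays in a compact subset of the unit disk converges to a zero (Theorems 4.1 and 4.2).

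Earlier results on decomposition are of a different nature. Albersmeyer and Diehl (Ref. [3]) studied its effect on local contraction. The recent convergence theorems for a lifted method in Ref. [4] use a line search for the global part, and also hold for the standard method. The mesh-independence principle (Ref. [5]) is local. The relation between Newton's method for (4) and inverse iteration is classical (Ref. [6]). The recurrence for $y^k$ in (3) is the one of Jenkins and Traub (Ref. [7]). They update $x^k$ using $y^{k+1}$, and obtain convergence by means of a preliminary fixed-shift stage whose required length depends on the polynomial.

For undamped stationary iterations, many global results are negative. McMullen (Ref. [8]) proved that no purely iterative rational algorithm in one complex variable is generally convergent in degree $d\ge4$. The Weierstrass method, which is Newton's method for another augmented system, fails on open sets (Ref. [9]). So do the Ehrlich–Aberth method (Ref. [10]) and the real nonsymmetric Rayleigh quotient iteration (Ref. [11]).

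Positive complexity results are known for the classical Newton method from special sets of starting points (Refs. [12] and [13]). They are also known for the QR algorithm with high-degree and exceptional shifts, given a bound on the eigenvector condition number or after a random perturbation of the matrix (Ref. [14]). The latter algorithm has a better cost bound than the one obtained here. The point of (a) is that it holds for the unmodified Newton iteration on every unperturbed matrix. No such bound appears to have been published.

The proof starts from the fact that a Newton step has at most two inverse branches, but expands volume four times as much as the corresponding fixed-shift step. A conditioning argument turns this into an inequality in which the dimension does not appear. That inequality is then compared with covering numbers for products of resolvents.

Section 2 contains the proofs of (a) and (b). An example is given in Section 3, and (c) is proved in Section 4. The scope of the results is discussed in Section 5.

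## 2 The Augmented Eigenvalue System

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and $\operatorname{cond}(S)=\|S\|\,\|S^{-1}\|$. In this section $C$ denotes an absolute constant, which may change from line to line. Let us write
$$R(z)=(A-zI)^{-1},\qquad \sigma(z)=\sigma_{\min}(A-zI).$$
The function $\sigma$ is 1-Lipschitz, and $\sigma(z)$ is the distance from $A$ to the nearest matrix having $z$ as an eigenvalue. The commutative algebra of polynomials in $A$, which contains every $R(z)$, is denoted by $\mathcal A$.

The Newton equations for (4) are
$$(A-x^kI)v^{k+1}=(x^{k+1}-x^k)v^k,\qquad c^Tv^{k+1}=1.$$
If $c^Tv^k=1$, $x^k$ is not an eigenvalue and $c^TR(x^k)v^k\ne0$, their unique solution is

$$v^{k+1}=\frac{R(x^k)v^k}{c^TR(x^k)v^k},\qquad x^{k+1}=c^TAv^{k+1}.\tag{5}$$

**Main Assumptions.** The point $x^0\in\mathbb C$ is fixed, and $v^0=\xi/(c^T\xi)$, where $\xi\in\mathbb C^n$ has the standard Gaussian density $\pi^{-n}e^{-\|\xi\|^2}$.

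If $x^0$ is an eigenvalue, there is nothing to compute. Otherwise, if $c^T$ is a left eigenvector, $x^1$ is an eigenvalue. These two trivial cases are excluded until Theorem 2.5. Let us define
$$b^T=c^TR(x^0),\qquad \lambda(u)=\frac{b^TAu}{b^Tu},\qquad T(u)=R(\lambda(u))\,u.$$
The domain $U$ of $T$ consists of the vectors $u$ such that $b^Tu\ne0$ and $\lambda(u)$ is not an eigenvalue. Since $b^T$ and $b^TA$ are linearly independent, the complement of $U$ is a finite union of hyperplanes.

Let $V$ be the cone of vectors that remain in $U$ under all iterates of $T$. For $\xi\in V$, induction shows that (5) is well defined, that $v^{k+1}$ is a multiple of $R(x^0)T^k(\xi)$, and that

$$T^k(\xi)=Q_k\xi,\qquad x^{k+1}=\frac{b^TAQ_k\xi}{b^TQ_k\xi},\tag{6}$$

where $Q_0=I$ and $Q_k=R(x^1)\cdots R(x^k)$.

**Theorem 2.1.** The set $V$ has full measure. For $\xi\in V$,
$$\det (T^k)'(\xi)=2^k\det Q_k.$$
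Moreover, each vector has at most $2^k$ preimages in $V$ under $T^k$.

**Proof.** Let $u\in U$, $\lambda=\lambda(u)$ and $R=R(\lambda)$. Since $R'(z)=R(z)^2$,
$$T'(u)=R\,\big[I+Ru\,\lambda'(u)\big],\qquad \lambda'(u)=\frac{b^T(A-\lambda I)}{b^Tu}.$$
Now $\lambda'(u)Ru=1$, so $\det T'(u)=2\det R$. The chain rule gives the formula for $T^k$. In particular, $T$ is a local diffeomorphism on $U$, so preimages of null sets are null and $V$ has full measure.

If $T(u)=w\in U$, then $u=(A-\lambda I)w$ and
$$0=b^T(A-\lambda I)u=b^T(A-\lambda I)^2w.$$
This is a quadratic equation in $\lambda$ with leading coefficient $b^Tw\neq0$. Thus $w$ has at most two preimages, and the last assertion follows by induction. □

Rational maps that multiply a volume form by a constant are a known subject in complex dynamics (see Ref. [15]). Used directly, the volume identity gives estimates that deteriorate with $n$. The next theorem removes the dimension. Its proof uses conditioning of a Gaussian vector on adaptively chosen linear measurements, a standard device (see, for example, Ref. [16]).

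**Theorem 2.2.** For every fixed nonsingular matrix $Z$ and every $k\ge1$,

$$\mathbb E\big[\operatorname{cond}(Z^{-1}Q_k)^{-4k}\big]\le 2^{-k}.\tag{7}$$

**Proof.** Put $S=S(\xi)=Z^{-1}Q_k$. By Theorem 2.1, the map $\xi\mapsto Z^{-1}T^k(\xi)=S\xi$ has real Jacobian $4^k|\det S|^2$ and multiplicity at most $2^k$ on $V$. The change-of-variables formula gives
$$\int_V4^k|\det S|^2e^{-\|S\xi\|^2}\,d\xi\le 2^k\pi^n.$$
By (6), $S$ is constant on each ray from the origin. Rescaling the radial variable on each ray shows that the integral does not change if $S$ is replaced by $\widehat S=S/\|S\|$. Therefore,

$$\mathbb E\big[\,|\det\widehat S|^2\,e^{\|\xi\|^2-\|\widehat S\xi\|^2}\big]\le2^{-k}.\tag{8}$$

Again by (6), $S$ is determined by the $2k$ numbers
$$b^TQ_j\xi,\quad b^TAQ_j\xi,\qquad j=0,\dots,k-1.$$
Each of them is the value at $\xi$ of a linear form that depends only on the preceding values.

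Let $m=\min\{2k,n\}$. Applying the Gram–Schmidt process to these forms, construct orthonormal vectors $e_1,\dots,e_m$ and numbers $\zeta_i=e_i^*\xi$ such that $e_i$ is a measurable function of $\zeta_1,\dots,\zeta_{i-1}$, and the $i$-th form is a combination of $e_1^*,\dots,e_i^*$. When a form is already a combination of $e_1^*,\dots,e_{i-1}^*$, the vector $e_i$ is chosen by any fixed measurable rule. Complete these vectors to a unitary matrix $P=(e_1,\dots,e_n)$ that depends only on $\zeta'=(\zeta_1,\dots,\zeta_m)$, and write $P^*\xi=(\zeta',\zeta'')$.

By unitary invariance and induction, given $\zeta_1,\dots,\zeta_i$, the component of $\xi$ orthogonal to $e_1,\dots,e_i$ is standard Gaussian in that orthogonal complement. Hence $\zeta''$ is standard Gaussian given $\zeta'$. On the other hand, $\widehat S$ is a function of $\zeta'$.

Factorize $\widehat SP=WL$, with $W$ unitary and $L$ lower triangular, and write
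$$L=\begin{pmatrix}L_1&0\\L_2&L_3\end{pmatrix},\qquad L_1\in\mathbb C^{m\times m}.$$
Then $\|\widehat S\xi\|^2=\|L_1\zeta'\|^2+\|L_2\zeta'+L_3\zeta''\|^2$. Integration with respect to $\zeta''$ produces the factor $|\det L_3|^{-2}$. So the conditional expectation, given $\zeta'$, of the random variable in (8) equals
$$|\det L_1|^2\,e^{\|\zeta'\|^2-\|L_1\zeta'\|^2}.$$
The exponential is at least one, because $\|L_1\|\le1$. The diagonal entries of $L$ are its eigenvalues, so their moduli are at least $\sigma_{\min}(L)=1/\operatorname{cond}(S)$. Thus $|\det L_1|^2\ge\operatorname{cond}(S)^{-2m}\ge\operatorname{cond}(S)^{-4k}$, and (7) follows. □

Let us call a *$k$-cell* any set of the form
$$\{\gamma Ze^B:\ 0\neq\gamma\in\mathbb C,\ \|B\|\le1/k\},$$
where $Z$ is fixed and nonsingular. Since $\operatorname{cond}(e^B)\le e^{2/k}$, Theorem 2.2 implies that

$$\mathbb P(Q_k\text{ belongs to a given }k\text{-cell})\le e^8\,2^{-k}.\tag{9}$$

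The next two theorems count the cells that $Q_k$ can occupy while the iterates remain in a given region.

**Theorem 2.3.** Let $N,\beta,\Lambda\ge1$, and let $D_i=\{|z-\mu_i|\le\rho_i\}$, $i=1,\dots,N$, be disks such that

(i) $A$ has no eigenvalue in $0<|z-\mu_i|\le2\rho_i$, and $R$ has at most a simple pole at $\mu_i$;

(ii) $\rho_i\|R(z)\|\le\beta$ for $|z-\mu_i|=2\rho_i$.

If $\mu_i$ is an eigenvalue, remove from $D_i$ the points with $|z-\mu_i|<e^{-\Lambda}\rho_i$. Let $\Omega$ be the union of the resulting sets and of $D_0=\{|z|\ge2\|A\|\}$. Then, for $k\ge1$,

$$\mathbb P(x^1,\dots,x^k\in\Omega)\le 2^{-k}\Lambda^{2N}\exp\big(CN\log^2(2N\beta k)\big).\tag{10}$$

**Proof.** For $i\ge1$ put $t=(z-\mu_i)/\rho_i$. By (i), (ii) and Cauchy's estimates,
$$\rho_iR(z)=\sum_{l\ge0}E_{il}\,t^{l-1},\qquad E_{il}\in\mathcal A,\qquad\|E_{il}\|\le2\beta\,2^{-l}.$$
Here $E_{i0}=0$ unless $\mu_i$ is an eigenvalue. Since $dR/dt=(\rho_iR)R$ and $\mathcal A$ is commutative, there is a nonsingular $Z_i\in\mathcal A$ such that

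$$R(z)=Z_i\exp\Big(E_{i0}\log t+\sum_{l\ge1}E_{il}\,t^l/l\Big),\qquad z\in D_i.\tag{11}$$

The principal logarithm is used, and its term is omitted if $E_{i0}=0$.

On $D_0$ we have $R(z)=-z^{-1}(I-A/z)^{-1}$. Up to a scalar factor, this has the form (11), with $t=2\|A\|/z$, $Z_0=I$, $E_{00}=0$ and $E_{0l}=(A/(2\|A\|))^l$ for $l\geq1$.

Suppose that $x^1,\dots,x^k\in\Omega$. Assign each iterate to one set $D_i$ that contains it, and let $k_i$ be the number assigned to $D_i$. Multiplying the expressions (11),
$$Q_k=\gamma\prod_{i=1}^NZ_i^{k_i}\,\exp\Big(\sum_{i=0}^N\sum_{l\ge0}s_{il}E_{il}\Big),$$
where $\gamma\ne0$, $|s_{i0}|\le k(\Lambda+\pi)$, $s_{00}=0$, and $|s_{il}|\le k_i$ for $l\ge1$.

Let $J=\lceil\log_2(4\beta k^2)\rceil$. The terms with $l>J$ have total norm at most $2\beta k\,2^{-J}\le1/(2k)$. Round each remaining $s_{il}$ to a square grid of mesh
$$\eta=\frac1{8(N+1)\beta k}.$$
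This changes the exponent by at most $4\beta(N+1)\eta=1/(2k)$.

Hence $Q_k$ lies in a $k$-cell determined by the integers $k_i$ and the rounded values. The number of these cells is at most
$$(k+1)^N\,\Lambda^{2N}\,(Ck/\eta)^{2(J+1)(N+1)}.$$
Together with (9), this proves (10). □

**Theorem 2.4.** Let $\|A\|\le1$, $0<\varepsilon\le1/2$ and $\Omega_\varepsilon=\{z:\sigma(z)\ge\varepsilon\}$. Then, for $k\ge1$,

$$\mathbb P(x^1,\dots,x^k\in\Omega_\varepsilon)\le2^{-k}(Cnk/\varepsilon)^{8n}.\tag{12}$$

**Proof.** Let $\chi$ be the minimal polynomial of $A$, of degree $m\le n$. The set $\Delta=\Omega_\varepsilon\cap\{|z|\le2\}$ is compact, contains the circle $|z|=2$, and contains no zero of $\chi$. Choose weighted Fekete points, that is, $\mu_1,\dots,\mu_m\in\Delta$ that maximize
$$\prod_{i<j}|\mu_i-\mu_j|\Big/\prod_i|\chi(\mu_i)|.$$
These points are distinct. Define
$$\psi(z)=\frac{\prod_i(z-\mu_i)}{\chi(z)},\qquad\alpha_i(z)=\frac{\psi(z)}{(z-\mu_i)\psi'(\mu_i)}.$$
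Replacing $\mu_i$ by $z$ multiplies the maximized quantity by $|\alpha_i(z)|$, so $|\alpha_i|\le1$ on $\Delta$. Since $\chi(z)R(z)$ is a matrix polynomial of degree less than $m$, Lagrange interpolation gives

$$R(z)=\sum_{i=1}^m\alpha_i(z)R(\mu_i).\tag{13}$$

Put $\beta=10^5n^2/\varepsilon^4$. Let us show that every $x\in\Omega_\varepsilon$ admits a representation

$$R(x)=\gamma Ze^B,\qquad Z\in\{I,R(\mu_1),\dots,R(\mu_m)\},\quad B\in\mathcal A,\quad\|B\|\le\beta,\tag{14}$$

with $\gamma\ne0$. This is trivial if $x$ is one of the $\mu_i$. For $|x|\ge2$ it holds with $Z=I$ and $\|B\|\le\log2$.

For any other $x\in\Omega_\varepsilon$, let
$$\mathcal W=\{z:\ \chi(z)\ne0,\ |\psi(z)|<2|\psi(x)|\}.$$
If $z\in\mathcal W$ is within $\varepsilon/2$ of some $\mu_i$, then $\sigma(z)\ge\varepsilon/2$. Otherwise,
$$|\alpha_i(z)|\le2|\alpha_i(x)|\,\frac{|x-\mu_i|}{|z-\mu_i|}\le\frac{16}{\varepsilon}$$
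for all $i$, and (13) gives $\|R(z)\|\le16n/\varepsilon^2$. So $\sigma\ge\eta$ on $\mathcal W$, where $\eta=\varepsilon^2/(16n)$.

The component of $\mathcal W$ that contains $x$ is unbounded or contains some $\mu_i$. If not, the maximum principle for $1/\psi$ on that component would give $|\psi(x)|\ge2|\psi(x)|$. Consequently, a path in $\mathcal W\cap\{|z|\le2\}$ joins $x$ to some $\mu_i$ or to the circle $|z|=2$.

Choose points $z_0=x,z_1,\dots,z_J$ of this path, with $z_J$ its endpoint, $|z_{j+1}-z_j|\le\eta/2$ and $J$ minimal. By minimality, the points with even index are more than $\eta/2$ apart. Comparison of areas gives $J\le288/\eta^2$. Moreover,
$$R(z_j)=R(z_{j+1})\big[I+(z_{j+1}-z_j)R(z_{j+1})\big]^{-1}=R(z_{j+1})\,e^{B_j},$$
where the logarithmic series gives $B_j\in\mathcal A$ and $\|B_j\|\le\log2$. Since $J+1\le289/\eta^2\le\beta$, (14) follows.

If $x^1,\dots,x^k\in\Omega_\varepsilon$, then (14) yields
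$$Q_k=\gamma\prod_{i=1}^mR(\mu_i)^{k_i}\,e^B,\qquad0\le k_i\le k,\quad B\in\mathcal A,\quad\|B\|\le k\beta.$$
The real dimension of $\mathcal A$ is at most $2n$, so its ball of radius $k\beta$ is covered by at most $(1+2k^2\beta)^{2n}$ balls of radius $1/k$ centered in $\mathcal A$. Therefore $Q_k$ lies in one of at most $(k+1)^n(3k^2\beta)^{2n}$ fixed $k$-cells. Now (12) follows from (9). □

The main result can now be stated. It includes the two trivial cases excluded above.

**Theorem 2.5.** Let $A\in\mathbb C^{n\times n}$, $c\ne0$ and $x^0$ be arbitrary, and let $0<\varepsilon\le1/2$. Under the Main Assumptions, let $\tau$ be the first index such that $\sigma(x^\tau)\le\varepsilon\|A\|$. Then, almost surely, the iteration (5) is well defined up to that index, and

$$\mathbb P(\tau>k)\le2^{-k/2}\quad\text{for all }k\ge K=C\min\Big\{n\log\frac1\varepsilon,\ \frac1{\varepsilon^2}\log^2\frac1\varepsilon\Big\}.\tag{15}$$

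In particular, $\mathbb E\,\tau\le K+5$.

**Proof.** In the trivial cases, $\tau\le1$. Otherwise, the iteration is almost surely well defined by Theorem 2.1. Scaling $A$ and $x^0$, it can be assumed that $\|A\|=1$. If $\tau>k$, then $x^1,\dots,x^k\in\Omega_\varepsilon$.

Take a maximal $\varepsilon/4$-separated subset of $\Omega_\varepsilon\cap\{|z|\le2\}$. It has $N\le289/\varepsilon^2$ points. The disks of radius $\varepsilon/4$ around them, together with $\{|z|\ge2\}$, cover $\Omega_\varepsilon$. On the doubled disks, $\sigma\ge\varepsilon/2$. So Theorem 2.3 applies with $\beta=\Lambda=1$, and
$$\mathbb P(\tau>k)\le2^{-k}\exp\big(C\varepsilon^{-2}\log^2(k/\varepsilon)\big).$$
The right-hand side is at most $2^{-k/2}$ for $k\ge C\varepsilon^{-2}\log^2(1/\varepsilon)$. This proves (15) when $n\ge\varepsilon^{-2}\log(1/\varepsilon)$.

In the remaining case, $\log(n/\varepsilon)\le4\log(1/\varepsilon)$. By Theorem 2.4, $\mathbb P(\tau>k)\le2^{-k/2}$ for $k\ge Cn\log(n/\varepsilon)$, which proves (15) again. The bound on $\mathbb E\,\tau$ follows by summation. □

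Let us return to (3). Denote by $\|\cdot\|$ the Euclidean norm of the coefficients of a polynomial, and define
$$\operatorname{err}(x)=\frac{|p(x)|}{\|p\|\,\|(1,x,\dots,x^{d-1})\|}.$$
This is the least value of $\|\widetilde p-p\|/\|p\|$ over the monic polynomials $\widetilde p$ of degree $d$ that vanish at $x$.

**Theorem 2.6.** Let $p$ be monic of degree $d\ge2$, $x^0\in\mathbb C$ and $0<\varepsilon\le1/2$. Let $y^0_j=\xi_j/\xi_{d-1}$, where $\xi_0,\dots,\xi_{d-1}$ are independent standard complex Gaussians. If $\tau$ is the first index in (3) with $\operatorname{err}(x^\tau)\le\varepsilon$, then
$$\mathbb P(\tau>k)\le2^{-k/2}\quad\text{for all }k\ge Cd\log(d\|p\|/\varepsilon).$$

**Proof.** On the polynomials of degree less than $d$, put $Ay=zy-y_{d-1}p$ and $c^Ty=y_{d-1}$. Then (4) is (2), $\|A\|\le2\|p\|$, and

$$\big(R(x)y\big)(z)=\frac{y(z)-y(x)\,p(z)/p(x)}{z-x}.\tag{16}$$

Division by $z-x$ has norm at most $d$ on the polynomials of degree at most $d$ that vanish at $x$. This is seen by dividing from the leading coefficient if $|x|\le1$, and from the constant coefficient otherwise. Thus
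$$\|R(x)\|\le d\,\big(1+1/\operatorname{err}(x)\big).$$
Consequently, $\operatorname{err}(x)>\varepsilon$ implies $\sigma(x)>\varepsilon'\|A\|$, where $\varepsilon'=\varepsilon/(4d\|p\|)$. It remains to apply Theorem 2.5 with $\varepsilon'$. □

**Remark.** The factor $\log(1/\varepsilon)$ cannot be removed. For $p(z)=z^2$, which corresponds to a Jordan block of order two, (3) gives $x^{k+1}=x^k/2$ for all $k\ge1$.

## 3 Numerical Example

Consider $p(z)=z^3-2z+2$. The classical Newton method has the attracting cycle $0\mapsto1\mapsto0$. If $y^0$ is given by Horner's rule at $x^0$ and no later restoration is made, (3) reduces to
$$x^{k+1}=x^k-\frac{p(x^k)}{p'(x^k)-(x^k-x^{k-1})^2},\qquad x^{-1}=x^0.$$
The two methods are compared in Table 3.1. This deterministic start serves only as an illustration, and makes their first steps coincide.

| $k$ | With restoration | Without restoration |
|---|---|---|
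| 0 | $0.100i$ | $0.100i$ |
| 1 | $0.985+0.001i$ | $0.985+0.001i$ |
| 2 | $-0.096+0.007i$ | $2.108+4.635i$ |
| 3 | $1.015-0.002i$ | $1.531+2.359i$ |
| 4 | $0.083-0.012i$ | $1.206+1.266i$ |
| 5 | $1.010-0.003i$ | $1.012+0.770i$ |
| 6 | $0.055-0.015i$ | $0.911+0.605i$ |
| 7 | $1.004-0.002i$ | $0.885+0.589i$ |
| 8 | $0.024-0.013i$ | $0.885+0.590i$ |

**Table 3.1.** *Iterates $x^k$. One root of $p$ is approximately $0.8846+0.5897i$.*

Randomness alone does not explain Theorem 2.6. Suppose that $p(x^0)\ne0$, that $y^0$ is random as in that theorem, and that restoration is performed from the next iteration on. Then $x^1$ has an almost everywhere positive density, so it falls close to the cycle with positive probability. For small $\varepsilon$ this gives $\mathbb P(\tau=\infty)>0$. After scaling, the same example shows that both theorems of the next section fail under restoration.

## 4 Analytic Equations

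Since (10) does not involve the dimension, the degree can be sent to infinity. Let
$$f(z)=\sum_{j\ge0}a_jz^j,\qquad0<\sum_{j\ge0}|a_j|^2\le1.$$
Every nonzero function that is analytic near a closed disk takes this form after a translation and scalings. The augmented system is $(z-x)y(z)=f(z)$, with $y$ analytic in the unit disk. Newton's method is (3) with $f$ in place of $p$, and it stops if $|x^k|\ge1$.

Throughout this section, $|x^0|<1$, $f(x^0)\ne0$ and
$$y^0(z)=\xi_*^{-1}\sum_{j\ge0}\xi_jz^j,$$
where $\xi_*,\xi_0,\xi_1,\dots$ are independent standard complex Gaussians. The series converges in the unit disk almost surely.

Put $g=y^0/f$ and $h_k=x^{k+1}-x^k$. By induction, (3) gives, in terms of divided differences,

$$\frac{y^k(z)}{f(z)}=h_0\cdots h_{k-1}\;g[x^0,\dots,x^{k-1},z],\qquad g[x^0,\dots,x^k]=-\frac1{h_0\cdots h_k}.\tag{17}$$

So only values of $f$ and $y^0$ are needed. In this form the iteration is essentially Larkin's method (Ref. [17]) applied to $f/y^0$.

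Suppose that $x^0,\dots,x^k$ are distinct points of the unit disk and are not zeros of $f$. Evaluations at these points are linearly independent bounded forms on the space $\ell^2$ of coefficients. Thus, given $\xi_*$ and $y^0(x^0),\dots,y^0(x^{k-1})$, the value $y^0(x^k)$ is a nondegenerate Gaussian. By (17), so is $y^k(x^k)$. It follows by induction that, almost surely, no denominator vanishes, the iterates are distinct, and none is exactly a zero of $f$.

Define
$$p_d(z)=z^d+\sum_{j<d}a_jz^j,\qquad y^0_{(d)}(z)=z^{d-1}+\xi_*^{-1}\sum_{j<d-1}\xi_jz^j.$$
These converge locally uniformly in the unit disk to $f$ and $y^0$. For large $d$, they define an instance of Section 2 that is not one of the trivial cases. Let $x^j_{(d)}$ and $y^j_{(d)}$ be its iterates.

By induction on $j$, $x^j_{(d)}\to x^j$ and $y^j_{(d)}\to y^j$ locally uniformly, as long as the previous iterates lie in the unit disk. Indeed, the quotients in (3) converge on circles around the current iterate, and hence inside them. By Fatou's lemma, for every open subset $\mathcal O$ of the unit disk,

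$$\mathbb P(x^1,\dots,x^k\in\mathcal O)\le\liminf_{d\to\infty}\mathbb P\big(x^1_{(d)},\dots,x^k_{(d)}\in\mathcal O\big).\tag{18}$$

The coefficient norm is the mean-square norm on the unit circle, and $\|p_d\|\le\sqrt2$. So (16) gives the following estimate for the corresponding resolvents:

$$\|R_d(z)\|\le\frac1{1-|z|}\left(1+\frac{\sqrt2}{\sqrt{1-|z|^2}\;|p_d(z)|}\right),\qquad|z|<1.\tag{19}$$

**Theorem 4.1.** Let $|x^0|<r<1$ and $0<\varepsilon\le1/2$. Let $\tau$ be the first index such that $|f(x^\tau)|\le\varepsilon$ or $|x^\tau|\ge r$. There exists $C_r$, depending only on $r$, such that
$$\mathbb P(\tau>k)\le2^{-k/2}\quad\text{for all }k\ge C_r\log^4(1/\varepsilon).$$

**Proof.** All constants in this proof depend only on $r$. Let $r'=(1+r)/2$ and $r''=(1+r')/2$. There is a constant $M\ge2$ such that $|f|,|f'|\le M$ for $|z|\le r''$. Define
$$\mathcal O=\{z:\ |z|<r,\ |f(z)|>\varepsilon\}.$$
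It can be assumed that $x^0\in\mathcal O$.

Let $\mathcal Z$ be the set of zeros of $f$ in $|z|\le r'$, and $\nu$ their number. Dividing $f$ by the corresponding Blaschke factors of the disk $|z|<r''$ gives $\varepsilon<|f(x^0)|\le M\kappa^\nu$, for a constant $\kappa<1$. Hence $\nu\le C_r\log(1/\varepsilon)$.

For $\mu\in\mathcal O$ put
$$\delta(\mu)=\min\{r'-r,\ \operatorname{dist}(\mu,\mathcal Z)\}\ge\min\{r'-r,\ \varepsilon/M\}.$$
The function $\log(M/|f|)$ is nonnegative and harmonic for $|z-\mu|<\delta(\mu)$. By Harnack's inequality,

$$|f(z)|\ge\varepsilon^3/M^2\qquad\text{for }|z-\mu|\le\delta(\mu)/2.\tag{20}$$

For each $s=2^{-l}$, choose a maximal $s/4$-separated subset of $\{\mu\in\mathcal O:s\le\delta(\mu)<2s\}$. Either $2s>r'-r$, or all these points are within $2s$ of $\mathcal Z$. In both cases the subset has at most $C_r(\nu+1)$ points. At most $C_r\log(1/\varepsilon)$ values of $s$ occur. Therefore $\mathcal O$ is covered by $N\le C_r\log^2(1/\varepsilon)$ disks with centers $\mu\in\mathcal O$ and radii $\delta(\mu)/4$.

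By (19) and (20), for all large $d$ these disks satisfy the hypotheses of Theorem 2.3 for $R_d$, with $\beta=C_r\varepsilon^{-3}$ and $\Lambda=1$. Using (18),
$$\mathbb P(\tau>k)\le2^{-k}\exp\big(C_r\log^2(1/\varepsilon)\log^2(k/\varepsilon)\big),$$
and the result follows. □

The possibility of leaving the disk cannot be dropped, since $f$ may have no zeros. For simple zeros, the next theorem shows that almost surely there is no other kind of failure.

**Theorem 4.2.** Assume that the zeros of $f$ in the unit disk are simple. Then, almost surely, either $\sup_k|x^k|\ge1$ or $\{x^k\}$ converges $R$-quadratically to a zero of $f$.

**Proof.** It suffices to fix a rational $r\in(|x^0|,1)$ and to consider the sequences with $|x^k|<r$ for all $k$. Choose $r'\in(r,1)$ such that $f$ has no zero on $|z|=r'$. Let $\mathcal Z=\{z_1,\dots,z_\nu\}$ be the set of zeros in $|z|<r'$, and let $\mathcal E_k$ be the event
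$$|x^j|<r\quad\text{and}\quad\operatorname{dist}(x^j,\mathcal Z)>e^{-k^2},\qquad j=1,\dots,k.$$

Let us first prove that $\mathbb P(\mathcal E_k)\to0$. Take $\rho\in(0,1)$ such that the closed disks of radius $3\rho$ around the $z_i$ are disjoint and lie in $|z|<r'$. By Hurwitz's theorem, for large $d$ each of them contains exactly one zero of $p_d$, which is simple and tends to $z_i$.

Use the disks of radius $\rho$ around these zeros of $p_d$. In addition, cover $\{|z|\le r,\ \operatorname{dist}(z,\mathcal Z)\ge\rho/2\}$ by finitely many fixed disks whose closed doubles lie in $|z|<r'$ and avoid $\mathcal Z$. By (19), Theorem 2.3 applies with $\Lambda=k^2$ and with $N,\beta$ independent of $d$ and $k$. By (18),
$$\mathbb P(\mathcal E_k)\le2^{-k}k^{4N}\exp\big(CN\log^2(2N\beta k)\big)\longrightarrow0.$$
So the probability that $\mathcal E_k$ holds for all large $k$ is zero. If $\nu=0$, this completes the proof.

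Let $\nu\ge1$. Almost surely, the residues $w_i$ of $g$ at the $z_i$ are nonzero. Put
$$q_k(z)=\prod_{j<k}(z-x^j),\qquad w_{i,k}=\frac{w_i}{q_k(z_i)}.$$
For $k\ge2$, by (17), the residues of $(z-x^k)g(z)/q_k(z)$ at $x^0,\dots,x^{k-1}$ add up to
$$g[x^0,\dots,x^{k-2}]-h_{k-1}\,g[x^0,\dots,x^{k-1}]=0.$$
On the circle $|z|=r'$ we have $|q_k|\ge(r'-r)^k$. Hence the residue theorem gives

$$\Big|\sum_{i=1}^\nu w_{i,k}\,(z_i-x^k)\Big|\le\Gamma^k,\qquad k\ge2,\tag{21}$$

where $\Gamma\ge1$ depends on $g$ but not on $k$. Enlarge $\Gamma$ so that no point is at distance less than $1/\Gamma$ from two different elements of $\mathcal Z$. Define
$$\theta_{i,k}=\frac{\Gamma^k+\sum_{l\ne i}|w_{l,k}|}{|w_{i,k}|}.$$
By (21), $|z_i-x^k|\le2\theta_{i,k}$.

Suppose that $\theta_{i,k}\le1/(4\Gamma)$ for some $i$ and some $k\ge2$. Then $|z_l-x^k|\ge1/\Gamma$ for $l\ne i$. Since $w_{l,k+1}=w_{l,k}/(z_l-x^k)$,
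$$\theta_{i,k+1}\le\Gamma\,\theta_{i,k}\,|z_i-x^k|\le2\Gamma\,\theta_{i,k}^2\le\theta_{i,k}/2.$$
By induction, $\theta_{i,k}\to0$ quadratically, and $x^k\to z_i$ $R$-quadratically.

Otherwise, $\theta_{i,k}>1/(4\Gamma)$ for all $i$ and all $k\ge2$. Let $W_k=\max\{\Gamma^k,|w_{1,k}|,\dots,|w_{\nu,k}|\}$. All the numbers $|w_{l,k+1}|$, with at most one exception, are bounded by $\Gamma W_k$. The lower bound on $\theta_{i,k+1}$ bounds the exceptional one by $4\nu\Gamma^2W_k$. Thus $W_k$ grows at most geometrically, and
$$|z_i-x^k|=\frac{|w_{i,k}|}{|w_{i,k+1}|}\ge\frac{2^{-k}|w_i|}{W_{k+1}}$$
decreases at most geometrically. Then $\mathcal E_k$ holds for all large $k$, which has probability zero. □

## 5 Final Remarks

In Ref. [2], the omission of restoration frees the local behavior of Newton's method from one harmful parameter. For the system (4), Theorem 2.5 bounds the global behavior independently of every feature of the matrix. In particular, it is a global mesh-independence statement: for a fixed tolerance relative to $\|A\|$, one bound serves all the discretizations of an operator, whatever its spectrum.

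The restrictions should be kept in mind. Theorems 2.5, 2.6 and 4.1 bound the first index at which a test is satisfied. They do not assert convergence of the whole sequence at multiple roots, nor a small residual for the vector $v^k$. Complex initial values are essential, since real iterates cannot approach a nonreal root. Rounding errors have not been considered. The results also depend on the particular decomposition, as the failure of the Weierstrass method shows.

Apart from the logarithmic factor at fixed dimension, the bounds are not claimed to be sharp. The term $\varepsilon^{-2}$ in (15) is the size of a grid that covers the spectral region, and it does not reflect the attraction of the iterates by nearby eigenvalues. It remains open whether (15) holds with $K$ bounded by a power of $\log(1/\varepsilon)$ alone. It is also open which systems in several unknowns have inexpensive decompositions that satisfy an inequality like (7).

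## References

1. Griewank, A., *Direct Calculation of Newton Steps without Accumulating Jacobians*, Large-Scale Numerical Optimization, Edited by T. F. Coleman and Y. Li, SIAM, Philadelphia, pp. 115–137, 1990.

2. Martínez, J. M., and Santos, L. T., *Some New Theoretical Results on Recursive Quadratic Programming Algorithms*, Journal of Optimization Theory and Applications, Vol. 97, pp. 435–454, 1998.

3. Albersmeyer, J., and Diehl, M., *The Lifted Newton Method and Its Application in Optimization*, SIAM Journal on Optimization, Vol. 20, pp. 1655–1684, 2010.

4. De Diego, G. G., Garcia, F., Stadler, G., and Wang, K., *Transform before Linearizing: Robust Newton Methods for Singular p-Laplace and p-Stokes Equations*, arXiv:2609.12241, 2026.

5. Allgower, E. L., Böhmer, K., Potra, F. A., and Rheinboldt, W. C., *A Mesh-Independence Principle for Operator Equations and Their Discretizations*, SIAM Journal on Numerical Analysis, Vol. 23, pp. 160–169, 1986.

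6. Peters, G., and Wilkinson, J. H., *Inverse Iteration, Ill-Conditioned Equations and Newton's Method*, SIAM Review, Vol. 21, pp. 339–360, 1979.

7. Jenkins, M. A., and Traub, J. F., *A Three-Stage Variable-Shift Iteration for Polynomial Zeros and Its Relation to Generalized Rayleigh Iteration*, Numerische Mathematik, Vol. 14, pp. 252–263, 1970.

8. McMullen, C., *Families of Rational Maps and Iterative Root-Finding Algorithms*, Annals of Mathematics, Vol. 125, pp. 467–493, 1987.

9. Reinke, B., Schleicher, D., and Stoll, M., *The Weierstrass Root Finder Is Not Generally Convergent*, arXiv:2004.04777, 2020.

10. Grabbel, T., Srkalovic, N., and Schleicher, D., *The Ehrlich–Aberth Root Finder Is Not Generally Convergent*, arXiv:2611.02143, 2026.

11. Hubbard, J., Schleicher, D., and Sutherland, S., *How to Find All Roots of Complex Polynomials by Newton's Method*, Inventiones Mathematicae, Vol. 146, pp. 1–33, 2001.

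12. Schleicher, D., *On the Efficient Global Dynamics of Newton's Method for Complex Polynomials*, arXiv:1108.5773, 2011.

13. Bilarev, T., Aspenberg, M., and Schleicher, D., *On the Speed of Convergence of Newton's Method for Complex Polynomials*, arXiv:1202.2475, 2012.

14. Banks, J., Garza-Vargas, J., and Srivastava, N., *Global Convergence of Hessenberg Shifted QR I: Exact Arithmetic*, arXiv:2111.07976, 2021.

15. Diller, J., and Lin, J.-L., *Rational Surface Maps with Invariant Meromorphic Two-Forms*, Mathematische Annalen, Vol. 364, pp. 313–352, 2016.

16. Bolthausen, E., *An Iterative Construction of Solutions of the TAP Equations for the Sherrington–Kirkpatrick Model*, Communications in Mathematical Physics, Vol. 325, pp. 333–366, 2014.

17. Larkin, F. M., *Root Finding by Divided Differences*, Numerische Mathematik, Vol. 37, pp. 93–104, 1981.

18. Batterson, S., and Smillie, J., *Rayleigh Quotient Iteration for Nonsymmetric Matrices*, Mathematics of Computation, Vol. 55, pp. 169–178, 1990.

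*Correction to a citation in Section 1.* The failure of the real nonsymmetric Rayleigh quotient iteration, cited there as Ref. [11], is proved in Ref. [18]. Ref. [11] constructs the special sets of starting points used in Refs. [12] and [13].
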